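\documentclass[journal,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{mythm}{Theorem}
\newtheorem{mylem}{Lemma}
\newtheorem{mycor}{Corollary}
\newtheorem{mydef}{Definition}
\newtheorem{myrem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{The Exact Number of Weights That Decide Synchronization and Control of Multi-Weighted and Directed Complex Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A directed network with multi-weights has several coupling matrices, and we ask how many of them must be examined together. Call a family of strongly connected coupling matrices on $N$ nodes compatible if strong coupling synchronizes all one-sided Lipschitz node dynamics, with diagonal inner matrices and in every node dimension. We prove that a family is compatible if its subfamilies with at most $N(N-1)/2$ members are, and that this number is exact for every $N\ge3$. In our examples every proper subfamily is compatible, while the whole family, with one smooth node dynamics, has a stable nonsynchronous equilibrium at every coupling strength. For pinning control by a single controller, the exact number is $N(N+1)/2$ when $N\ge5$. For $N\ge4$ uncontrolled nodes of fixed dimension $n$, the number of matrices needed to sustain such equilibria is, in the worst case, $2N-4$ if $n=2$ and $nN-n(n+1)/2$ if $3\le n<N$. It follows that the weighted variance, even with a free weight vector, certifies all compatible families only when $N\le3$.
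\end{abstract}

\section{Introduction}
The synchronization of a directed network with a single coupling matrix is well understood. The normalized left eigenvector (NLEVec) for the zero eigenvalue defines a weighted variance of the node states. If the graph is strongly connected and the coupling is strong, this variance decreases for all one-sided Lipschitz node dynamics \cite{luchen}. The same vector handles pinning control \cite{chenliulu}.

In complex networks with multi-weights, each coupling matrix has its own NLEVec. Liu \cite{liu} showed that the weight vector of the variance may deviate from the NLEVec by an explicit amount, and deduced synchronization and control for two matrices whose NLEVec are close. Larger families are regarded there as similar to pairs \cite[Remark 5]{liu}. Other sufficient conditions for several directed couplings are given by Wu \cite{wu}. One can also use a separate NLEVec for each coordinate of the state, as in \cite{xuliu}. This settles globally Lipschitz dynamics, but not the one-sided Lipschitz class of \cite{liu}, see Remark \ref{lip}.

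The problem is related to common quadratic Lyapunov functions. Olshevsky and Tsitsiklis \cite{ot} showed that these need not exist for consensus algorithms. Shorten and Narendra \cite{sn} used Helly's theorem to reduce their existence, for planar linear systems, to triples of matrices. Such dimension counts give upper bounds. They do not tell whether the bounds are attained by coupling matrices, or by an actual loss of synchronization.

This leaves a basic question: how many coupling matrices must a necessary and sufficient condition examine at a time? Our answers are the following.

1. For the model of \cite{liu} with $N\ge3$ nodes of arbitrary dimension, the number is exactly $N(N-1)/2$. The main work is the lower bound, a family of this size that fails to synchronize although every proper subfamily succeeds.

2. For $N\ge4$ and every fixed node dimension $n\ge2$, we find exactly how many matrices may be needed to sustain nonsynchronous equilibria under arbitrarily strong coupling. For $n\ge3$ it is the number of degrees of freedom of $N$ generic points in $\R^n$ up to rigid motions. For $n=2$ it is one less.

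3. For pinning control of $N\ge5$ nodes by a single controller, the same formulas hold with $N+1$ in place of $N$.

4. These numbers limit every improvement of the deviation bounds in \cite{liu}. The weighted variance certifies all families that synchronize in the above sense if $N\le3$, and misses some for every $N\ge4$.

Section \ref{crit} reduces synchronization to a geometric condition. Section \ref{main} proves the upper and lower bounds, first for synchronization and then for control. Section \ref{con} concludes.

\section{A criterion for multi-weighted and directed networks}\label{crit}

This section answers a preliminary question: \emph{what can prevent a strongly coupled network from synchronizing?}

\subsection{Model and notation}
Consider the network
\begin{align}\label{model}
\dot z_i=h(z_i)+cv_i,\qquad v_i=\sum_{m=1}^M\sum_{j=1}^NG^m_{ij}\Gamma^mz_j,
\end{align}
where $z_i\in\R^n$, $i=1,\dots,N$, and $c>0$. The function $h$ is continuous and, for some $L_h>0$,
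\begin{align}\label{quad}
(p-q)^T(h(p)-h(q))\le L_h|p-q|^2,\quad\forall p,q\in\R^n.
\end{align}
For smooth $h$, this means that the symmetric part of the Jacobian is at most $L_hI$ everywhere. Each \emph{coupling matrix} $G^m$ is Metzler, has zero row sums and is strongly connected. The \emph{inner matrices} $\Gamma^m=\mathrm{diag}(\gamma^m_1,\dots,\gamma^m_n)$ satisfy $\gamma^m_k\ge0$ and $\sum_m\gamma^m_k>0$. Zero entries are allowed so that a subfamily is a special case of the family. In our lower bounds all $\gamma_k^m$ can be taken positive, as in \cite{liu}.

\begin{mydef}
The family $\{G^1,\dots,G^M\}$ is \emph{compatible} if, for every $n$, all inner matrices and every $L_h$, there is $c_0$ such that (\ref{model}) synchronizes globally and exponentially for all $c>c_0$ and all $h$ satisfying (\ref{quad}).
\end{mydef}

This is the type of conclusion obtained for two matrices in \cite[Theorem 3]{liu}.

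Let $E=\R^N/\R\one$, which is a copy of the transverse space $\mathcal{TS}=\{x:x^T\one=0\}$. Matrices with zero row sums act on $E$. A nonzero nonnegative combination of coupling matrices is a coupling matrix, so:

(S) \emph{Every nonzero nonnegative combination of the $G^m$ is Hurwitz on $E$.}

Put $D=N(N-1)/2$. For $x,y\in E$ and $w\in\R^D$, define
\begin{align*}
x\odot y&=\big((x_i-x_j)(y_i-y_j)\big)_{i<j}\in\R^D,\\
\ip{x}{y}_w&=w^T(x\odot y).
\end{align*}
Inequalities between vectors are entrywise. If $w>0$, then $\ip{\cdot}{\cdot}_w$ is an inner product on $E$. The map $w\mapsto\ip{\cdot}{\cdot}_w$ is injective, so by dimension it gives all symmetric bilinear forms on $E$. Hence, for a basis $b_1,\dots,b_{N-1}$ of $E$, the vectors $b_k\odot b_l$ with $k\le l$ form a basis of $\R^D$. In particular, if $x^1,\dots,x^n$ span a subspace of dimension $r$, then
\begin{align}\label{rank}
\mathcal W=\sum_{k=1}^nx^k\odot E\quad\text{has}\quad\dim\mathcal W=rN-\frac{r(r+1)}2.
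\end{align}
This is the classical rank count of rigidity theory \cite{ar}.

\subsection{Expansive states}
For a state $Z=(z_1,\dots,z_N)$, let $x^k\in E$ collect the $k$th coordinates of the nodes.

\begin{mydef}
A nonsynchronous state is \emph{expansive} if $(z_i-z_j)^T(v_i-v_j)\ge0$ for all $i,j$, that is, if
\begin{align}\label{exp}
\sum_{k=1}^n\sum_{m=1}^M\gamma^m_k\,x^k\odot G^mx^k\ge0.
\end{align}
A family is \emph{obstructed in dimension $n$} if it has an expansive state for some $n\times n$ inner matrices.
\end{mydef}

At such a state the coupling shortens no distance between nodes, to first order. The name is borrowed from the expansive motions of \cite{cdr}. By appending zero coordinates, an obstruction extends to all higher dimensions.

\begin{mylem}\label{equil}
Fix the coupling matrices, the inner matrices and $L_h>0$.

(i) If no state is expansive, there is $c_0$ such that for all $c>c_0$ and all $h$ satisfying (\ref{quad}), every equilibrium is synchronous.

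(ii) If some state is expansive, there is one $C^\infty$ function $h$ satisfying (\ref{quad}) such that, for every $c>0$, the network has a locally exponentially stable nonsynchronous equilibrium.
\end{mylem}

\begin{proof}
(i) At an equilibrium, (\ref{quad}) gives
\begin{align*}
(z_i-z_j)^T(v_i-v_j)\ge-(L_h/c)|z_i-z_j|^2.
\end{align*}
These inequalities are invariant under translation and scaling of the state. If nonsynchronous equilibria exist along a sequence $c\to\infty$, normalize them by $\sum_iz_i=0$ and $\sum_i|z_i|^2=1$. Any limit point is expansive.

(ii) In the first three steps $c$ is fixed.

\emph{Step 1: coincident nodes.} Let $\mathcal A=\sum_mG^m\otimes\Gamma^m$, and move the expansive state along $Z(t)=e^{t\mathcal A}Z$, so that $\dot z_i=v_i$. If $z_i(0)=z_j(0)$, the analytic function $|z_i(t)-z_j(t)|^2$ either vanishes identically or has a positive derivative for small $t>0$. For the other pairs we use continuity. A small $t>0$ therefore gives a nonsynchronous state $Z$ in which $z_i=z_j$ implies $v_i=v_j$, and $z_i\ne z_j$ implies
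\begin{align}\label{slack}
c(z_i-z_j)^T(v_i-v_j)>-\tfrac14L_h|z_i-z_j|^2.
\end{align}

\emph{Step 2: extension.} We use Minty's correspondence between monotone and nonexpansive maps \cite{minty}. Put $q_i=cv_i+L_hz_i/4$. By (\ref{slack}), there is $\eta>0$ such that $(z_i-z_j)^T(q_i-q_j)\ge\eta|q_i-q_j|^2$ for all $i,j$. Thus $z_i\mapsto z_i-2\eta q_i$ is $1$-Lipschitz. Kirszbraun's theorem \cite{kir} states that a $1$-Lipschitz map from a subset of $\R^n$ to $\R^n$ has a $1$-Lipschitz extension to $\R^n$. Call the extension $R$. Then
\begin{align*}
g_0(z)=L_hz/4-(z-R(z))/(2\eta)
\end{align*}
is Lipschitz, satisfies (\ref{quad}) with constant $L_h/4$, and has $g_0(z_i)=-cv_i$.

\emph{Step 3: smoothness and stability.} Let $p_a$ be the distinct points among the $z_i$. Fix smooth compactly supported scalar functions $\phi_a$ with $\phi_a(p_b)=\delta_{ab}$. Let $g_\sigma$ be a mollification of $g_0$ at scale $\sigma$, which keeps the constant $L_h/4$, and set
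\begin{align*}
g(z)=g_\sigma(z)-\sigma\sum_a\tanh\frac{z-p_a}{\sigma^2}+\sum_a\phi_a(z)\epsilon_a.
\end{align*}
Here $\tanh$ acts entrywise, and the vectors $\epsilon_a=O(\sigma)$ are chosen to restore $g(z_i)=-cv_i$. For small $\sigma$, the symmetric part of the Jacobian of $g$ is at most $(L_h/2)I$ everywhere and at most $(L_h/2-1/\sigma)I$ at each $p_a$. If also $1/\sigma>L_h/2+c\|\mathcal A\|_2$, then $Z$ is an equilibrium with Hurwitz Jacobian for the node dynamics $g$.

We have $|g(z)|\le C(1+|z|)$ for some $C$. Since $\int_0^\infty dr/(1+r)=\infty$, there is a smooth compactly supported $\chi:\R^n\to[0,1]$ that equals $1$ near all $p_a$ and satisfies $|g||\nabla\chi|\le L_h/2$. Then $h_c=\chi g$ satisfies (\ref{quad}), has compact support, and gives the same stable equilibrium.

\emph{Step 4: all coupling strengths.} By the implicit function theorem, $h_c$ gives a nearby nonsynchronous equilibrium with Hurwitz Jacobian for all strengths in an open interval around $c$. Countably many such intervals cover $(0,\infty)$. Translate the corresponding functions $h_c$ so that their supports lie in disjoint balls escaping to infinity, and let $h$ be their sum. It is smooth and obeys the same Jacobian bound. A common translation of the nodes does not change the $v_i$, so all these equilibria are retained.
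\end{proof}

\begin{mythm}\label{criterion}
The following statements are equivalent.

(a) The family is compatible.

(b) It is not obstructed in any dimension.

(c) There is $w>0$ such that $\ip{x}{G^mx}_w<0$ for all $m$ and all nonzero $x\in E$.
\end{mythm}

\begin{proof}
Lemma \ref{equil} shows that (a) implies (b).

Assume (b). Let $K$ be the convex hull of the vectors $x\odot G^mx$, where $m$ is arbitrary and $x$ lies on a unit sphere of $E$. It is compact. It misses the nonnegative orthant, since a convex combination lying there would give (\ref{exp}), with one coordinate for each term. Strict separation gives $w\ge0$ with $\max_{r\in K}w^Tr<0$. A small perturbation makes $w>0$, which proves (c).

Assume (c), and choose $\rho>0$ with $\ip{x}{G^mx}_w\le-\rho\ip{x}{x}_w$ for all $x$ and $m$. For $V=\frac12\sum_{i<j}w_{ij}|z_i-z_j|^2$,
\begin{align*}
\dot V&\le2L_hV+c\sum_{k,m}\gamma_k^m\ip{x^k}{G^mx^k}_w\\
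&\le2\Big[L_h-c\rho\min_k\sum_m\gamma^m_k\Big]V,
\end{align*}
and (a) follows.
\end{proof}

\begin{myrem}
The function $V$ goes back to Wu and Chua \cite{wuchua}, and the separation step is the usual alternative for linear matrix inequalities \cite{boyd}. The weighted variance of \cite{liu} is the case $w_{ij}=\theta_i\theta_j$. Condition (c) persists under small changes of the matrices.
\end{myrem}

\section{The number of weights for synchronization and control}\label{main}

We now turn to the main question: \emph{if all small subfamilies are compatible, must the whole family be compatible?}

{\bf Example 1:} Let $N=3$ and
\begin{align*}
G^m=\one\one^T-3I+40\,e_m(e_{m+1}-e_m)^T,\quad m=1,2,3,
\end{align*}
where the $e_m$ are the standard basis vectors, with indices modulo $3$. Write $p=x_1-x_2$ and $q=x_2-x_3$. For $(w_{12},w_{23},w_{13})=(1,4,0)$,
\begin{align*}
\ip{x}{G^1x}_w&=-43p^2-12q^2,\\
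\ip{x}{G^2x}_w&=-3p^2+40pq-172q^2.
\end{align*}
Both forms are negative definite, and remain so for small $w_{13}>0$. By cyclic symmetry, every pair is compatible.

Now take $n=3$, $\Gamma^m=e_me_m^T$, $x^1=(1,3,-4)^T$, $x^2=(-4,1,3)^T$ and $x^3=(3,-4,1)^T$. The entries of $x^1\odot G^1x^1$ are $-172$, $325$ and $-147$. By symmetry, every entry of the sum in (\ref{exp}) equals their total, which is $6$. So the three matrices together are obstructed. The inequalities are strict, so the zero diagonal entries of the $\Gamma^m$ can be made positive.

\subsection{Some discussions}
Conditions of the type used in \cite{liu} can be tested on pairs. Suppose that, for each pair of matrices, the Chebyshev distance between the NLEVec is less than the larger of the two allowable deviation bounds. Then the NLEVec of the matrix with the smallest bound is a valid weight vector for the whole family. Example 1 shows that compatibility itself cannot be tested on pairs. In particular it does not follow from strong connectivity, as conjectured in \cite{liu}.

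\begin{myrem}\label{lip}
It matters that (\ref{quad}) is one-sided. If $h$ is globally Lipschitz, one can weight the $k$th coordinate by the NLEVec of $\sum_m\gamma_k^mG^m$, and every family synchronizes once $c$ exceeds a multiple of the Lipschitz constant. In \cite[eq. (19)]{xuliu}, the node term of this Lyapunov function is estimated assuming only (\ref{quad}). That step needs a further hypothesis when the NLEVec differ, since otherwise it would give synchronization in Example 1 for large constant $c$.
\end{myrem}

No family is obstructed in dimension $1$, because (\ref{model}) then has a single coupling matrix. For $N\ge3$ and $n\ge2$, define
\begin{align*}
H(N,n)=\begin{cases}
2N-4,&n=2,\\
nN-n(n+1)/2,&3\le n\le N-1,\\
N(N-1)/2,&n\ge N.
\end{cases}
\end{align*}
We always have $H(N,n)\le N(N-1)/2$, with equality if $n\ge\max(3,N-1)$.

\subsection{Synchronization: the upper bound}
We use Carath\'eodory's theorem \cite{rock} in two forms. A nonnegative combination of vectors is a nonnegative combination of linearly independent ones among them, and a convex combination is a convex combination of affinely independent ones.

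\begin{mythm}\label{upper}
Let $N\ge3$ and $n\ge2$. A family obstructed in dimension $n$ has a subfamily of at most $H(N,n)$ matrices that is obstructed in dimension $n$. Consequently, a family is compatible if all its subfamilies with at most $N(N-1)/2$ members are compatible.
\end{mythm}

\begin{proof}
Start from (\ref{exp}) and discard the coordinates with $x^k=0$. Call a nonnegative combination of the vectors $x^k\odot G^mx^k$ \emph{good} if its coefficients are not all zero and its value is nonnegative. The matrices that occur in a good combination are obstructed in dimension $n$: use the coefficients as the new $\gamma_k^m$, and replace each unused coordinate by a zero coordinate, coupled through any retained matrix.

Let $n\ge3$, and take a good combination with the fewest terms. All terms lie in the space $\mathcal W$ of (\ref{rank}), and $\dim\mathcal W\le H(N,n)$. If its value is nonzero, the terms are linearly independent, so there are at most $\dim\mathcal W$ of them. If its value is zero, they are affinely independent. Suppose there are $\dim\mathcal W+1$ of them. They then form a simplex with $0$ in its interior, so they generate $\mathcal W$ as a cone. But $\mathcal W$ contains the nonzero vector $x^1\odot x^1\ge0$, which is then a good combination of at most $\dim\mathcal W$ terms. This contradicts minimality.

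Let $n=2$. Put $u^k=\sum_m\gamma_k^mG^mx^k$, and let $C_k\subset E$ be the closed cone generated by $G^1x^k,\dots,G^Mx^k$. By (S), $x^k\notin C_k$. So there is a largest $t_k\ge0$ with $b^k=u^k+t_kx^k\in C_k$. The point $b^k$ is not interior to $C_k$, hence it is a nonnegative combination of at most $N-2$ generators. Moreover,
\begin{align*}
\sum_kx^k\odot b^k\ge\sum_kx^k\odot u^k\ge0.
\end{align*}
If all $b^k$ were zero, then $u^k=-t_kx^k$ with $t_k>0$ by (S), and the middle sum would have a negative entry. So we have a good combination with at most $2N-4$ terms.

The last assertion follows from Theorem \ref{criterion}.
\end{proof}

\subsection{Synchronization: the lower bound}
The construction starts from two matrices that together rotate a square rigidly. We then split this rotation among as many matrices as possible, in such a way that none can be omitted.

Given $w>0$, call $G$ \emph{marginal at $p\in E$} if $\ip{u}{Gu}_w\le0$ on $E$, with equality exactly when $u\in\R p$. From now on we omit the subscript $w$. Orthogonality, norms and adjoints on $E$ refer to this inner product.

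\begin{mylem}\label{seed}
Let $N\ge4$. There are $w>0$ and nonzero orthogonal $x,y\in E$ with the following property. For every orthogonal pair $(p,q)$ close enough to $(x,y)$ or to $(y,-x)$, some coupling matrix $G$ with positive off-diagonal entries is marginal at $p$ and satisfies $Gp=q$ in $E$.
\end{mylem}

\begin{proof}
Put $s=(N-4)/N$. Define $A$ by giving $12A$ the upper left block
\begin{align*}
\begin{bmatrix}
*&1&1-s/2&1\\
25&*&1&5-s/2\\
1-s/2&1&*&1\\
1&5-s/2&25&*
\end{bmatrix},
\end{align*}
all other off-diagonal entries $1/N$, and zero row sums. Write
\begin{align*}
[a,b]&=(a,b,-a,-b,0,\dots,0)^T,\\
f_\pm&=(1,\pm1,1,\pm1,0,\dots,0)^T.
\end{align*}
Then $E=E_1\oplus\R f_-\oplus E_0$, where $E_1$ consists of the vectors $[a,b]$, and $E_0$ of the vectors whose first four entries agree. Direct calculation gives, in $E$,
\begin{align}
12A[a,b]&=[-4a,\,24a-36b],\label{odd}\\
12Af_-&=-(28+s)f_-+24f_+,\label{even}
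\end{align}
and $12Au=-u$ for $u\in E_0$.

Let $w_{ij}=1+\kappa$ if $i,j\le4$, and $w_{ij}=1$ otherwise. The cyclic shift $S$ of the first four entries is an isometry, with $S[a,b]=[-b,a]$, $Sf_-=-f_-$ and $S=I$ on $E_0$. So the three summands are orthogonal, and on $E_1$ the inner product is a multiple of the Euclidean one.

By (\ref{odd}), the form $\ip{u}{Au}$ on $E_1$ is a positive multiple of $-(a-3b)^2$. The complement of $E_1$ is also invariant. At $tf_-+u$ with $u\in E_0$, the form equals
\begin{align}\label{casc}
-\tfrac{28+s}{12}\,t^2\|f_-\|^2+2t\ip{u}{f_+}+\ip{u}{Au}.
\end{align}
The last term is negative definite on $E_0$. Only $\|f_-\|$ depends on $\kappa$, and it tends to infinity with $\kappa$. Fix $\kappa$ so large that (\ref{casc}) is negative definite.

Put $x=[3,1]$ and $y=Sx=[-1,3]$. Then $A$ is marginal at $x$, and $Ax=y$. Marginality gives $(A+A^*)x=0$, so $A^*x=-y$. For an orthogonal pair $(p,q)$ near $(x,y)$, let $Q$ be the orthogonal projection onto $p^\perp$, and define
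\begin{align}\label{T}
Tu=QAQu+\frac{\ip{p}{u}q-\ip{q}{u}p}{\|p\|^2}.
\end{align}
Then $Tp=q$ and $\ip{u}{Tu}=\ip{Qu}{AQu}$. Since $x\notin p^\perp$, the operator $T$ is marginal at $p$. It depends continuously on $(p,q)$ and equals $A$ at $(x,y)$. The small operator $T-A$ on $E$ is induced by a small matrix with zero row sums. Adding that matrix to $A$ keeps the off-diagonal entries positive and gives $G$.

Near $(y,-x)=(Sx,Sy)$, use $SAS^{-1}$ in place of $A$.
\end{proof}

\begin{mythm}\label{lower}
Let $N\ge4$, $n\ge2$ and $H=H(N,n)$. There are $H$ coupling matrices with positive integer off-diagonal entries such that:

(i) every proper subfamily is compatible;

(ii) for some positive diagonal $n\times n$ inner matrices and every $L_h>0$, there is a $C^\infty$ function $h$ satisfying (\ref{quad}) for which (\ref{model}) has a locally exponentially stable nonsynchronous equilibrium for every $c>0$.
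\end{mythm}

\begin{proof}
By appending zero coordinates, we may assume $n\le N-1$. Take $w,x,y$ from Lemma \ref{seed}.

\emph{Step 1: a rigid rotation in $\R^n$.} Choose $x^1$ near $x$ with distinct entries and with $\tau=-\ip{x^1}{y}\ne0$.

If $n=2$, choose $x^2\perp x^1$ near $y$, and put $u^1=x^2$, $u^2=-x^1$.

If $n\ge3$, put $x^n=y$. Choose $x^2,\dots,x^{n-1}$ near $x$, with $\ip{x^2}{y}=\tau$ and $\ip{x^k}{y}=0$ for $3\le k<n$, so that the projections of $x^1,\dots,x^{n-1}$ on $y^\perp$ are linearly independent. This is possible because $n-1\le\dim y^\perp$. With $\omega=\tau/\ip{x^1}{x^2}$, put
\begin{align*}
u^1&=y+\omega x^2,&u^2&=y-\omega x^1,\\
u^k&=y\quad(3\le k<n),&u^n&=-(x^1+\dots+x^{n-1}).
\end{align*}

In both cases $x^1,\dots,x^n$ are linearly independent, $u^k\perp x^k$, and
\begin{align}\label{rot}
\sum_{k=1}^nx^k\odot u^k=0.
\end{align}
The coefficient of $x^k\odot x^n$ in $\sum_lt_l\,x^l\odot u^l$ is $t_k-t_n$ for $k<n$. Hence the $n$ terms of (\ref{rot}) have rank $n-1$. The pairs $(x^k,u^k)$, $k<n$, can be made arbitrarily close to $(x,y)$, and $(x^n,u^n/(n-1))$ to $(y,-x)$.

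\emph{Step 2: the available directions.} Let
\begin{align*}
\mathcal U=\mathrm{span}\{x^k\odot b:\ b\perp x^k,\ 1\le k\le n\}\subset\mathcal W.
\end{align*}
The linear functionals on $\R^D$ are the maps $p\odot q\mapsto\ip{Pp}{q}$ with $P$ self-adjoint on $E$. Such a functional vanishes on $\mathcal U$ exactly when $Px^k=\alpha_kx^k$ for some scalars $\alpha_k$. It vanishes on $\mathcal W$ exactly when, in addition, all $\alpha_k=0$. So $\dim\mathcal W-\dim\mathcal U$ is the dimension of the space of possible lists $(\alpha_k)$.

For $n=2$ this dimension is $2$, since $x^1\perp x^2$. For $n\ge3$ it is $1$: no $x^k$ is orthogonal to $x^1$, which forces $\alpha_k=\alpha_1$, and $P=I$ is allowed. By (\ref{rank}), in both cases
\begin{align*}
\dim\mathcal U=H-1.
\end{align*}

\emph{Step 3: splitting the rotation.} Complete the terms of (\ref{rot}) to a spanning set of $\mathcal U$ with $H-n$ vectors $x^{k(m)}\odot b_m$, where $b_m\perp x^{k(m)}$ and $n<m\le H$. Put $k(m)=m$ for $m\le n$. For small $\epsilon>0$, define
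\begin{align*}
q_m=\begin{cases}
u^m-\epsilon\sum_{l>n,\ k(l)=m}b_l,&m\le n,\\
u^{k(m)}+\epsilon b_m,&m>n.
\end{cases}
\end{align*}
The average of the $q_m$ with $k(m)=k$ is $u^k$. Therefore the vectors $r_m=x^{k(m)}\odot q_m$ span $\mathcal U$, and
\begin{align}\label{dep}
\sum_{m=1}^H\lambda_mr_m=0,\qquad\lambda_m=\frac1{\#\{l:k(l)=k(m)\}}.
\end{align}
There are $H$ vectors of rank $H-1$, so (\ref{dep}) is their only linear relation up to scaling. No coefficient vanishes, hence any $H-1$ of the $r_m$ are linearly independent.

Lemma \ref{seed} gives coupling matrices $G^m$, marginal at $x^{k(m)}$, with $G^mx^{k(m)}=q_m$. (When $k(m)=n$, apply it to $q_m/(n-1)$ and multiply the matrix by $n-1$.)

\emph{Step 4: proper subfamilies.} Omit an index $l$. By independence, there is $w'\in\R^D$ with $(w')^Tr_m=-1$ for all $m\ne l$. For such $m$, consider
\begin{align*}
\ip{u}{G^mu}_{w+tw'}=\ip{u}{G^mu}_w+t\ip{u}{G^mu}_{w'}
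\end{align*}
on the unit sphere of $E$. The first form on the right is nonpositive and vanishes only at the two points on $\R x^{k(m)}$. The second is negative on a neighborhood of these points, and outside that neighborhood the first is bounded away from zero. So the sum is negative for small $t>0$, and also $w+tw'>0$. Thus every proper subfamily satisfies Theorem \ref{criterion}(c).

\emph{Step 5: the whole family.} Take matrices $R^m$ with zero row sums and $R^mx^{k(m)}=x^{k(m)}$ in $E$, and replace $G^m$ by $G^m+\eta R^m$. For small $\eta>0$, the off-diagonal entries stay positive and the conclusion of Step 4 persists. Put $\gamma^m_{k(m)}=\lambda_m$ and $\gamma^m_k=0$ otherwise. By (\ref{dep}),
\begin{align*}
\sum_{k,m}\gamma_k^m\,x^k\odot G^mx^k=\eta\sum_kx^k\odot x^k>0,
\end{align*}
because $x^1$ has distinct entries.

All the required inequalities are now strict. We may therefore make every $\gamma_k^m$ positive and every $G^m$ rational, and then multiply the $G^m$ by a common denominator. Theorem \ref{criterion} gives (i), and Lemma \ref{equil} gives (ii).
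\end{proof}

\begin{myrem}
By Theorems \ref{upper} and \ref{lower} and Example 1, $N(N-1)/2$ is the exact number for every $N\ge3$. No test that examines only smaller subfamilies, one at a time, can be necessary and sufficient for compatibility. On ten nodes, for instance, there are $45$ incompatible matrices of which every $44$ are compatible.
\end{myrem}

We can now see how far the method of \cite{liu} can reach. For a positive normalized vector $\theta$, let $\Theta=\mathrm{diag}(\theta)$, and let $G_\theta$ be the symmetric part of $(\Theta-\theta\theta^T)G$. Say that $\theta$ \emph{certifies} a family if every $G^m_\theta$ is negative definite in $\mathcal{TS}$. Every deviation bound of the kind used in \cite{liu} works by producing such a vector.

\begin{mycor}\label{theta}
For $N\le3$, every compatible family is certified by some $\theta$. For every $N\ge4$, there is a compatible family of at most $N$ matrices that no $\theta$ certifies.
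\end{mycor}

\begin{proof}
Certification is Theorem \ref{criterion}(c) with $w_{ij}=\theta_i\theta_j$. For $N\le3$, every $w>0$ has this form up to a factor. Indeed, for $N=3$ take $\theta$ proportional to $(1/w_{23},1/w_{13},1/w_{12})$.

Let $N\ge4$. The substitution $p=(\Theta-\theta\theta^T)x$ maps $E$ bijectively to $\mathcal{TS}$, and $\Theta^{-1}p=x-(\theta^Tx)\one$. Hence
\begin{align*}
x^TG_\theta x=p^TG\Theta^{-1}p.
\end{align*}
Each matrix thus imposes a convex condition on the vector $(1/\theta_i)_i$, which we may rescale to lie in a simplex of dimension $N-1$. By Helly's theorem \cite{rock}, finitely many convex sets in $\R^{N-1}$ have a common point if every $N$ of them do. The family of Theorem \ref{lower} with $n=N-1$ is not certified, so some $N$ of its members are not certified. Since $N<N(N-1)/2$, these members are compatible.
\end{proof}

\subsection{Control by a single controller}
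Let the target satisfy $\dot z_0=h(z_0)$. We use the control of \cite{liu}, with the pinned node numbered $N$:
\begin{align}\label{control}
\dot z_i=h(z_i)+cv_i-c\,\delta_{iN}\sum_{m=1}^Md^m\Gamma^m(z_N-z_0),
\end{align}
where $d^m>0$. Call $\tilde G^m=G^m-d^me_Ne_N^T$ a \emph{pinned matrix}. With the target counted as node $0$, (\ref{control}) has the form (\ref{model}) on $N+1$ nodes. Compatibility, obstruction and equilibria refer to this enlarged network, so synchronization means convergence to the target.

\begin{mythm}\label{pin}
Let $N\ge5$ and $n\ge2$. Theorems \ref{upper} and \ref{lower} hold for pinned matrices, with $H(N+1,n)$ in place of $H(N,n)$ and $N(N+1)/2$ in place of $N(N-1)/2$. In particular, the exact number of pinned matrices that decide compatibility is $N(N+1)/2$.
\end{mythm}

\begin{proof}
Identify the space $E$ of the enlarged network with $\R^N$ through the errors $x_i-x_0$. The enlarged matrices act on it as the $\tilde G^m$, and (S) holds because pinned matrices are Hurwitz \cite{chenliulu}. Lemma \ref{equil} and Theorems \ref{criterion} and \ref{upper} use only zero row sums and (S). This proves the upper bound.

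For the lower bound we first prove Lemma \ref{seed} for pinned matrices. Let $o=(1,\dots,1)^T\in E$. A matrix $T$ with positive off-diagonal entries is a pinned matrix exactly when $To=-de_N$ for some $d>0$.

Replace $A$ by $\tilde A=A-e_Ne_N^T$. Since $N\ge5$, formulas (\ref{odd}) and (\ref{even}) are unchanged. The subspace $E_0$ is still invariant, and on it $\tilde A$ agrees with the symmetric negative definite matrix $(oo^T/N-I)/12-e_Ne_N^T$. Give the pairs $\{0,i\}$ weight $1$ and all other pairs one small positive weight, so that $\ip{u}{\tilde Au}$ is negative definite on $E_0$. Then add $\kappa$ to the weights among the first four nodes. For large $\kappa$, the argument leading to (\ref{casc}) shows that $\tilde A$ is marginal at $x$, with $\tilde Ax=y$. Likewise $S\tilde AS^{-1}$ is marginal at $y$ and maps $y$ to $-x$. Both matrices map $o$ to $-e_N$.

For an orthogonal pair $(p,q)$ near $(x,y)$ or $(y,-x)$, form $T$ as in (\ref{T}) from the corresponding matrix. Suppose that
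\begin{align}\label{gain}
\ip{q}{o}=d\ip{p}{e_N}
\end{align}
for some $d$ near $1$. The vector $r=-de_N-To$ is small, and $r\perp p$ because $T^*p=-q$. Therefore
\begin{align*}
T'u=Tu+\ip{Qo}{u}\,r/\|Qo\|^2
\end{align*}
differs from $T$ by a small operator on $p^\perp$. It is still marginal at $p$, its off-diagonal entries are positive, $T'p=q$ and $T'o=-de_N$. So it is the required pinned matrix.

Both sides of (\ref{gain}) vanish at the two base pairs, so we move these pairs slightly. The vectors $o,e_N\in E_0$ are independent. Choose $a,b\in E_0$ with
\begin{align*}
\ip{a}{e_N}=\ip{b}{e_N}=\ip{b}{o}=1,\qquad\ip{a}{o}=-1.
\end{align*}
Fix a small $t>0$, and put
\begin{align*}
x'=x+ta,\qquad y'=y+tb-t^2\ip{a}{b}\,x/\|x\|^2.
\end{align*}
Then $x'\perp y'$. At both $(x',y')$ and $(y',-x')$ we have $\ip{q}{o}=\ip{p}{e_N}=t$. So for every sufficiently close orthogonal pair, (\ref{gain}) holds with $d$ near $1$. This proves Lemma \ref{seed} with $x',y'$.

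The proof of Theorem \ref{lower} now applies on $N+1$ nodes. In Step 5 we also require $R^mo=0$, which is possible because $x^{k(m)}$ and $o$ are independent. The rational approximation is applied to the off-diagonal entries and the gains.
\end{proof}

\begin{myrem}
For control, \cite{liu} uses the function $\sum_i\theta_i|z_i-z_0|^2$. The resulting conditions are convex in $\theta$, so they are decided by $N$ matrices at a time. As in Corollary \ref{theta}, for every $N\ge5$ there is a compatible family of at most $N$ pinned matrices for which no $\theta$ makes all $\Theta\tilde G^m+(\tilde G^m)^T\Theta$ negative definite.
\end{myrem}

\section{Conclusion}\label{con}
For one-sided Lipschitz nodes of arbitrary dimension and diagonal inner matrices, networks with many weights cannot be reduced to networks with two. Compatibility is decided by exactly $N(N-1)/2$ matrices at a time for $N\ge3$, and by exactly $N(N+1)/2$ under a single controller for $N\ge5$. The existence of a valid weight vector is decided by $N$ matrices at a time. For $N\ge4$, no enlargement of the allowable deviation can therefore make that method exact, whereas weights on pairs of nodes do.

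For a fixed node dimension, the number $H(N,n)$ is exact for nonsynchronous equilibria. We have not determined whether oscillating nonsynchronous solutions in low dimension can require more matrices. The corresponding numbers for sparse coupling matrices and for nondiagonal inner matrices are also left open.

\end{document}
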